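# Fooling Wasserstein GANs Takes Only Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Li and Meka showed that, if local pseudorandom generators exist, a small generator can fool every polynomial-size discriminator while staying far from its target. We ask whether cryptography is needed for this when the discriminators are 1-Lipschitz, as in a Wasserstein GAN.

We show that a worst-case assumption suffices. Suppose that some disjoint pair of NP sets cannot be separated by polynomial-size circuits, as happens if $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$. Then for every $\epsilon>0$ there are two one-hidden-layer ReLU generators on $\{\pm1\}^d$ whose supports are $\sqrt d$ apart, but for which every polynomial-size 1-Lipschitz discriminator has advantage at most $d^\epsilon$. This is nearly the limit of what is possible without cryptography: efficient samplers with such supports and advantage at most $1/4$ exist if and only if one-way functions do. For the companion problem of robust classification, our assumption is both necessary and sufficient.

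## 1 Introduction

Why would a polynomial-size discriminator fail to notice that two simple generative models are far apart? The explanation given in [CLLM22] is pseudorandomness: no efficient test can tell a sample of one from a sample of the other. Such an explanation requires one-way functions. But a Wasserstein GAN [ACB17] asks its discriminator to measure how far apart the distributions are, which may be much harder than telling them apart.

**What does it mean to fool a Wasserstein GAN?** The *advantage* of a function $f$ on distributions $\mathcal D_0,\mathcal D_1$ is $|\mathbb Ef(\mathcal D_0)-\mathbb Ef(\mathcal D_1)|$. The distance $W_1$ is the largest advantage of a 1-Lipschitz function. The population GAN objective is the largest advantage of a 1-Lipschitz network.

On the cube $\{\pm1\}^d$, whose diameter is $2\sqrt d$, a distance of order $\sqrt d$ means that learning has failed. An objective value of $o(\sqrt d)$ reports vanishing error per coordinate. We ask:

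> *If there is no cryptography, must polynomial-size Lipschitz discriminators approximate the Wasserstein distance between polynomial-size generators?*

Worst-case hardness already rules this out, by almost the largest possible factor.

**Theorem 1.1** (Informal, see Theorem 3.2). *Suppose some disjoint pair of NP sets has no polynomial-size separating circuits. For every $\epsilon>0$ and infinitely many $d$, there are polynomial-size one-hidden-layer ReLU generators on $\{\pm1\}^d$ whose supports are at distance at least $\sqrt d$, but on which every polynomial-size 1-Lipschitz network has advantage at most $d^\epsilon$.*

After rescaling to the unit ball, the distance is at least $1$ and the objective is at most $d^{-1/2+\epsilon}$. We add three comments.

First, the assumption is weak. It holds if graph isomorphism, parity games or factoring lacks polynomial-size circuits in the worst case. It is not known to imply any average-case hardness for NP, and there is a relativization barrier to such an implication [Imp11].

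Second, the proof turns a discriminator that succeeds *on average*, on two fixed distributions, into a circuit that is correct on *every* input. This is possible because Lipschitzness is a worst-case property. We require it only of the function computed, and place no constraint on individual layers.

Third, the conclusion is weaker than that of [CLLM22] in two respects. Our target is specially constructed, and the advantage is not negligible. The second loss is unavoidable.

**Theorem 1.2** (Informal, see Theorems 4.1 and 4.2). *Consider efficiently samplable pairs of distributions on $\{\pm1\}^d$ with supports $\sqrt d$ apart.*

1. *Some such pair holds all polynomial-size 1-Lipschitz networks to advantage $1/4$ if and only if one-way functions exist.*
2. *Some such pair has no polynomial-size classifier robust to perturbations of size $d^\epsilon$ if and only if the assumption of Theorem 1.1 holds.*

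**From circuit lower bounds to GANs.** It is shown in [CLLM22] that fooling constant-depth discriminators would yield lower bounds for threshold circuits. Our reduction has constant depth, so it gives an implication in the opposite direction. If $\mathsf{TC}^0\ne\mathsf{NC}^1$ nonuniformly, then the conclusion of Theorem 1.1 holds against constant-depth discriminators.

### 1.1 Related Work

**GANs and robustness.** Arora et al. [AGLMZ17] fool small discriminators with a larger generator. The result of [CLLM22] allows the discriminator to be any polynomial factor larger. Bai, Ma and Risteski [BMR19] give positive results for invertible generators. Cryptographic obstacles to robust classification appear in [BLPR19, DNV19]. Theorem 4.2 identifies the exact assumption under which efficient robust classifiers can fail to exist for samplable, well-separated classes.

**Hardness of decoding.** Our distributions are cosets of a linear code. Classical results give almost-polynomial inapproximability for the nearest codeword problem, including with preprocessing [ABSS97, KPV12]. In 2026, OpenAI [Ope26] proved hardness within a small fixed power of the dimension, for codes and lattices. We cite that work from memory and use none of its theorems. We owe to it the idea of reading a sparse solution as a small set, reconstructed from its power sums in characteristic two.

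Hardness of computing a distance does not by itself bound discriminators, since a discriminator is chosen nonuniformly for one fixed pair of distributions. We need a single pair that encodes all instances of a problem. We also need a nearly linear gap in Hamming distance. That gap has a consequence for decoding (Remark 3.8), for which we make no priority claim.

**Techniques.** Our sparse encoding of a field element is the one used for fast polynomial evaluation in [KU11, BGKM22]. We bound ranks by counting zeros of a determinant with multiplicity, as in [GK16]. Lemma 2.5 is a form of BCH decoding. We combine these with a trace map on Frobenius orbits, which converts the reconstructed sets into Boolean assignments without further loss.

**Roadmap.** Section 2 collects definitions and algebraic tools. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 lists open questions, and Appendix A contains deferred proofs.

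## 2 Technical Preliminaries

**Notation.** We identify $\mathbb F_2^d$ with $\{\pm1\}^d$ and write $\oplus$ for its group operation. Hamming weight is $|\cdot|$. Unqualified distances are Euclidean, so Hamming distance $h$ corresponds to distance $2\sqrt h$. We set $0^0=1$.

Circuits are nonuniform. Families, including one-way functions, may be indexed by any infinite set of lengths, and asymptotic statements are taken along that set.

### 2.1 Generators and Discriminators

Let $\mathcal F_1$ consist of the sequences of ReLU networks $f:\mathbb R^d\to\mathbb R$ that are 1-Lipschitz and have size, depth and bit complexity $\mathrm{poly}(d)$. On the cube, such networks can be evaluated by polynomial-size circuits. Those of constant depth can be evaluated in $\mathsf{TC}^0$, since multiplication, iterated addition and comparison can.

**Definition 2.1.** A *separated family* is a family of pairs of distributions $(\mathcal D_0,\mathcal D_1)$ on $\{\pm1\}^d$, sampled by circuits of size $\mathrm{poly}(d)$, whose supports are at distance at least $\sqrt d$.

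In particular, $W_1(\mathcal D_0,\mathcal D_1)\ge\sqrt d$.

### 2.2 Disjoint NP Pairs

A *pair of size $s$* is given by an integer $n\le s$ and two 3-CNF formulas $\Phi_0,\Phi_1$ on $s$ variables. Each has between $1$ and $s$ clauses, and each clause has three distinct variables. Let
$$A_b=\{x\in\{0,1\}^n:\ x\text{ extends to a satisfying assignment of }\Phi_b\}.$$
The pair is *disjoint* if $A_0\cap A_1=\emptyset$. A *separator* is a circuit that outputs $b$ on every $x\in A_b$.

**Assumption 2.2.** There is a family of disjoint pairs of size $s$ whose smallest separators have size $s^{\omega(1)}$.

This says that propositional Craig interpolants can require superpolynomial circuits [Mun84, GS88]. By passing to a subsequence, it suffices that no polynomial bounds the separator sizes.

The assumption follows from $\mathsf{NP/poly}\cap\mathsf{coNP/poly}\not\subseteq\mathsf{P/poly}$, by taking a language and its complement. It also follows from $\mathsf{UP}\not\subseteq\mathsf{P/poly}$: put $(x,i)$ in $A_b$ when $x$ has a witness whose $i$-th bit is $b$.

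### 2.3 Finite Field Tools

Let $\mathbb F$ be a finite field of characteristic two, with algebraic closure $\overline{\mathbb F}$. We add finite sets by symmetric difference. For a map $g$, its *pushforward* is
$$g_*S=\sum_{\gamma\in S}\{g(\gamma)\}.$$
This is $\mathbb F_2$-linear in $S$ and preserves the parity of $|S|$.

A finite set $S\subset\overline{\mathbb F}$ is *stable* if it is a union of orbits of the Frobenius map $\gamma\mapsto\gamma^{|\mathbb F|}$. A polynomial is *affine* if it has the form $b+\sum_i a_iY^{2^i}$ with coefficients in $\mathbb F$.

**Fact 2.3** (Vandermonde). *If $1\le|S|\le K$, then $\sum_{\gamma\in S}\gamma^j\neq0$ for some $0\le j<K$.*

**Lemma 2.4.** *Every affine $\mathbb F_2$-subspace of $\mathbb F$ of codimension $3$ equals $L(\mathbb F)$ for an affine polynomial $L$ of degree $8$.*

**Lemma 2.5.** *Let $J\ge2$, and let $\nu_0,\dots,\nu_{2J-2}\in\mathbb F$ satisfy $\nu_{2j}=\nu_j^2$ for $j<J$. Suppose the matrix $(\nu_{j+j'})_{0\le j,j'<J}$ has rank $\rho\le J/2$. Then there is a stable set $S$ with $|S|\le\rho$ such that $\nu_j=\sum_{\gamma\in S}\gamma^j$ for all $0\le j<J$.*

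Both lemmas are proved in Appendix A.

## 3 Worst-Case Hardness Suffices to Fool Lipschitz Discriminators

The core of the paper is an unconditional reduction. It maps an instance $x\in A_b$ to a point near a random sample of $\mathcal D_b$, without knowing $b$ or a witness.

**Theorem 3.1.** *Fix $0<\epsilon<1/2$, and let $(A_0,A_1)$ be a disjoint pair of sufficiently large size $s$. There are a dimension $s\le d\le s^{O(1/\epsilon^2)}$, distributions $\mathcal D_0,\mathcal D_1$ on $\{\pm1\}^d$, a set $B$ with $A_0\subseteq B\subseteq\{0,1\}^n$, and a map $E:\{0,1\}^n\to\{\pm1\}^d$ such that:*

1. *Each $\mathcal D_b$ is uniform on an affine subspace over $\mathbb F_2$, and the supports are at distance at least $\sqrt d$.*
2. *For each $b$ and every $x\in A_b\cap B$, the distribution $E(x)\oplus\mathcal D_0$ can be coupled with $\mathcal D_b$ so that the two samples are always within distance $d^\epsilon/4$.*
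3. *The map $E$ and membership in $B$ are computable by constant-depth circuits of size $\mathrm{poly}(d)$ with AND, NOT and parity gates.*

We first deduce the main result.

**Theorem 3.2.** *Under Assumption 2.2, for every $\epsilon>0$ there is a separated family such that:*

1. *Both distributions are generated from uniform sign seeds by polynomial-size ReLU networks with one hidden layer.*
2. *Every $f\in\mathcal F_1$ has advantage at most $d^\epsilon$ for all sufficiently large $d$.*

*If we assume only $\mathsf P\not\subseteq\mathsf{TC}^0$, the same holds for the constant-depth members of $\mathcal F_1$.*

*Proof.* We may assume $\epsilon<1/2$. Apply Theorem 3.1 to the hard pairs. The generators are constructed in Appendix A.3.

Suppose $f$ has advantage at least $d^\epsilon$, and put $\alpha_b=\mathbb Ef(\mathcal D_b)$. For $x\in A_b\cap B$, the coupling gives
$$|\mathbb Ef(E(x)\oplus\mathcal D_0)-\alpha_b|\le d^\epsilon/4.$$
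On the cube, $f$ takes values in an interval of length $2\sqrt d$. Draw $T=32d(n+2)$ independent samples $u_1,\dots,u_T$ from $\mathcal D_0$. By Hoeffding's inequality, the average
$$\frac1T\sum_{i=1}^T f(E(x)\oplus u_i)$$
deviates from its mean by $1/4$ or more with probability at most $2e^{-T/(32d)}<2^{-n}$. Fix samples for which this happens for no $x$.

For every $x\in A_b\cap B$, the average is now strictly within $d^\epsilon/2$ of $\alpha_b$. Comparing it with a fixed threshold therefore determines $b$. On inputs outside $B$ we output $1$. This is a separator of size $\mathrm{poly}(s)$, which can exist for only finitely many of the hard pairs.

If $f$ has constant depth, this separator is a $\mathsf{TC}^0$ circuit. For the last claim, take a language in $\mathsf P\setminus\mathsf{TC}^0$ and its complement. Use lengths $n_1<n_2<\cdots$ such that the language has no threshold circuit of depth $k$ and size $n_k^k$ at length $n_k$. ∎

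Gaussian seeds cost one more hidden layer and change both bounds by $o(1)$; see Appendix A.3.

The rest of this section proves Theorem 3.1. Set $m=\lceil1/\epsilon\rceil$, and let $\Delta$ be the power of two in $[s^{m+3},2s^{m+3})$. Put
$$J=\Delta^m,\qquad K=J/8,\qquad D=2\Delta ms.$$
Let $q$ be the power of two in $[2D,4D)$, and let $\mathbb F=\mathbb F_q(\theta)$ have degree $s$ over $\mathbb F_q$. For $\gamma\in\overline{\mathbb F}$, write
$$\mathrm{pow}(\gamma)=(1,\gamma,\dots,\gamma^{K-1}).$$

### 3.1 From Sparse Vectors to Small Sets

A *table* is a subset $c\subseteq\mathbb F_q\times\mathbb F_q^m$, viewed as a binary vector of length $q^{m+1}$. Write $c_t=\{v:(t,v)\in c\}$.

For $e=(e_0,\dots,e_{m-1})\in\{0,\dots,2\Delta-2\}^m$, let $\mu_e\in\mathbb F_q[X]$ be the polynomial of degree less than $q$ with
$$\mu_e(t)=\sum_{v\in c_t}\ \prod_{i}v_i^{e_i}\qquad\text{for all }t\in\mathbb F_q.$$
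Put $\langle e\rangle=\sum_ie_i\Delta^i$, which ranges over $\{0,\dots,2J-2\}$. Call $c$ *admissible* if:

- **(T1)** Every $\mu_e$ has degree at most $D$.
- **(T2)** The value $\mu_e(\theta)$ depends only on $\langle e\rangle$. We denote it by $\nu_{\langle e\rangle}$.
- **(T3)** $\nu_{2j}=\nu_j^2$ for all $j<J$.

All three conditions are $\mathbb F_2$-linear in $c$, the last because squaring is additive.

For an admissible $c$ and a polynomial $L\in\mathbb F[Y]$ of degree at most $8$, define $\sigma_L(c)\in\mathbb F^K$ as follows. Its $j$-th entry, for $0\le j<K$, is obtained by expanding $L(Y)^j$ and replacing each $Y^i$ by $\nu_i$. Only indices $i<J$ occur, and $\sigma_L$ is $\mathbb F_2$-linear.

**Lemma 3.3.** *For every $\gamma\in\mathbb F$ there is an admissible table $c(\gamma)$ of weight $q$ such that $\sigma_L(c(\gamma))=\mathrm{pow}(L(\gamma))$ for all $L$ of degree at most $8$. Each bit of $c(\gamma)$ is a conjunction of affine $\mathbb F_2$-conditions on $\gamma$.*

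*Proof.* For $0\le i<m$, write $\gamma^{\Delta^i}=a_i(\theta)$ with $a_i\in\mathbb F_q[X]$ of degree less than $s$. Let
$$c(\gamma)=\{(t,(a_0(t),\dots,a_{m-1}(t))):t\in\mathbb F_q\}.$$
The polynomial $\prod_ia_i^{e_i}$ has degree at most $D<q$, so it equals $\mu_e$. Its value at $\theta$ is $\gamma^{\langle e\rangle}$. This gives (T1)–(T3) and the formula for $\sigma_L$. Since $\Delta$ is a power of two, each map $\gamma\mapsto a_i(t)$ is $\mathbb F_2$-linear, which gives the last claim. ∎

Conversely, every light admissible table behaves like a sum of few such tables, except that the points may lie in an extension field.

**Lemma 3.4.** *Let $c$ be admissible with $|c|\le qJ/4$. There is a stable set $S(c)$ of size at most $2|c|/q$ such that, for all $L$ of degree at most $8$,*
$$\sigma_L(c)=\sum_{\gamma\in S(c)}\mathrm{pow}(L(\gamma)).$$

*Proof.* Consider the matrix $H(X)=(\mu_{e+e'}(X))$ indexed by $e,e'\in\{0,\dots,\Delta-1\}^m$. For $t\in\mathbb F_q$, the matrix $H(t)$ is a sum of $|c_t|$ rank-one matrices.

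Let $\rho$ be the rank of $H$ over $\mathbb F_q(X)$, and choose a nonsingular $\rho\times\rho$ submatrix. By (T1), its determinant has degree at most $\rho D$. If $|c_t|<\rho$, constant invertible row operations make $\rho-|c_t|$ of its rows vanish at $t$. Hence $(X-t)^{\rho-|c_t|}$ divides the determinant. Counting zeros gives
$$\rho q-|c|=\sum_{t\in\mathbb F_q}(\rho-|c_t|)\le\rho D\le\rho q/2.$$
Thus $\rho\le2|c|/q\le J/2$.

Substituting $X=\theta$ cannot increase the rank. The map $e\mapsto\langle e\rangle$ is a bijection from the index set of $H$ onto $\{0,\dots,J-1\}$. So by (T2), $H(\theta)=(\nu_{j+j'})_{j,j'<J}$. Lemma 2.5 now gives a stable set with power sums $\nu_0,\dots,\nu_{J-1}$. Expanding $L(Y)^j$ finishes the proof. ∎

### 3.2 From Small Sets to Assignments

Points of $\mathbb F$ will encode Boolean assignments, so we need to bring stable sets back into $\mathbb F$. For a stable set $S$, define
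$$\tau(S)=\sum_{\substack{O\subseteq S\text{ an orbit}\\|O|\text{ odd}}}\Big\{\sum_{\gamma\in O}\gamma\Big\}.$$

**Lemma 3.5.** *The map $\tau$ is $\mathbb F_2$-linear, satisfies $\tau(S)\subseteq\mathbb F$, and preserves the parity of $|S|$. For every affine polynomial $L$, the set $L_*S$ is stable and $\tau(L_*S)=L_*\tau(S)$.*

*Proof.* Orbits form a basis of the space of stable sets, and the sum of an orbit is fixed by Frobenius. This gives the first three claims.

For the rest, it suffices to consider one orbit $O$. Since $L$ commutes with Frobenius, it maps $O$ onto an orbit $O'$, and all fibers have size $|O|/|O'|$. So $L_*O=O'$ if this ratio is odd, and $L_*O=\emptyset$ otherwise.

If $|O|$ is even, then the ratio or $|O'|$ is even, and both sides of the identity are empty. If $|O|$ is odd, then the ratio and $|O'|$ are odd, and
$$\sum_{\gamma'\in O'}\gamma'=\sum_{\gamma\in O}L(\gamma)=L\Big(\sum_{\gamma\in O}\gamma\Big).$$
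The last equality holds because $L$ is affine and the number of terms is odd. ∎

### 3.3 From NP Pairs to Cosets

Fix an $\mathbb F_2$-basis $\omega_1,\omega_2,\dots$ of $\mathbb F$. We read the first $s$ coordinates of a field element as an assignment. For $x\in\{0,1\}^n$, put $\hat x=\sum_{i\le n}x_i\omega_i$.

Let $C$ be a clause, and let $\beta$ be one of the seven satisfying assignments to its variables. By Lemma 2.4, choose an affine polynomial $L_{C,\beta}$ of degree $8$ such that $L_{C,\beta}(\mathbb F)$ is the set of field elements agreeing with $\beta$.

A *proof for side $b$* is a tuple $\pi$ of admissible tables. It has one table $c_{C,\beta}$ for each clause $C$ of $\Phi_b$ and each such $\beta$, and one table $c_i$ for each $n<i\le s$. We require that the vector
$$\sigma(\pi)=\sum_\beta\sigma_{L_{C,\beta}}(c_{C,\beta})+\sum_{n<i\le s}\big(\sigma_Y(c_i)+\sigma_{Y+\omega_i}(c_i)\big)\tag{1}$$
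be the same for all clauses $C$ of $\Phi_b$. The second sum serves to erase the witness bits. These proofs form a binary linear space $\Pi_b$, on which $\sigma$ is linear.

**Lemma 3.6.** *If $x\in A_b$, there is $\pi\in\Pi_b$ with $\sigma(\pi)=\mathrm{pow}(\hat x)$ and weight at most $w:=2sq$.*

*Proof.* Extend $x$ to a satisfying assignment $y$, and put $\gamma_i=\sum_{k\le i}y_k\omega_k$. Let $c_i=c(\gamma_{i-1})$ if $y_i=1$, and let $c_i$ be empty otherwise. In both cases the $i$-th term of the second sum in (1) is $\mathrm{pow}(\gamma_{i-1})+\mathrm{pow}(\gamma_i)$. That sum therefore telescopes to $\mathrm{pow}(\hat x)+\mathrm{pow}(\gamma_s)$.

For each clause $C$, let $\beta$ be the restriction of $y$, and choose $\gamma\in\mathbb F$ with $L_{C,\beta}(\gamma)=\gamma_s$. Set $c_{C,\beta}=c(\gamma)$ and leave the other six tables empty. The first sum is then $\mathrm{pow}(\gamma_s)$. At most $2s$ tables are nonempty, and each has weight $q$. ∎

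By (T3), $\nu_0\in\mathbb F_2$ for every admissible table. Hence the zeroth entry $\sigma(\pi)_0$ lies in $\mathbb F_2$. For $b\in\{0,1\}$, define
$$\mathcal C_b=\{(\pi_0,\pi_1)\in\Pi_0\times\Pi_1:\ \sigma(\pi_0)=\sigma(\pi_1),\ \ \sigma(\pi_0)_0=b\}.$$
After padding with zeros, these sets lie in $\mathbb F_2^N$ for $N=16sq^{m+1}$. The set $\mathcal C_0$ is a linear code, and $\mathcal C_1$ is either empty or a coset of it.

**Lemma 3.7.** *If $\mathcal C_1$ contains a vector of weight at most $R:=qK/4$, then $A_0\cap A_1\neq\emptyset$.*

*Proof.* Apply Lemma 3.4 to every table of this vector. Denote the resulting stable sets on side $b$ by $S^b_{C,\beta}$ and $S^b_i$. Their sizes add up to at most $2R/q=K/2$. For each clause $C$ of $\Phi_b$, put
$$Z^b_C=\sum_\beta(L_{C,\beta})_*S^b_{C,\beta}+\sum_{n<i\le s}\big(S^b_i+(Y+\omega_i)_*S^b_i\big).$$
The union of all the sets $Z_C^b$, over both sides, has at most $K$ points. By (1), they all have the same first $K$ power sums. By Fact 2.3, they all equal one set $Z$. Its zeroth power sum is $1$, so $|Z|$ is odd.

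Lemma 3.5 gives $\tau(Z)=U_C^b+V^b$, where
$$U_C^b=\sum_\beta(L_{C,\beta})_*\tau(S^b_{C,\beta}),\qquad V^b=\sum_{n<i\le s}\big(\tau(S^b_i)+(Y+\omega_i)_*\tau(S^b_i)\big).$$
Each element of $U_C^b$ lies in some $L_{C,\beta}(\mathbb F)$, so it satisfies $C$. But $U_C^b=\tau(Z)+V^b$ does not depend on $C$. Calling this set $U^b$, we conclude that all its elements satisfy $\Phi_b$.

Let $\mathrm{pr}:\mathbb F\to\{0,1\}^n$ extract the first $n$ coordinates. Adding $\omega_i$ with $i>n$ does not change them, so $\mathrm{pr}_*V^b=\emptyset$. Therefore
$$\mathrm{pr}_*\tau(Z)=\mathrm{pr}_*U^b\subseteq A_b\qquad\text{for }b=0,1.$$
The left side has odd size, so it is nonempty. ∎

**Remark 3.8.** Take $\Phi_0=\Phi_1=\Phi$ and $n=0$. If $\Phi$ is satisfiable, then $\mathcal C_1$ has a vector of weight at most $2w$. Otherwise it has none of weight at most $R$. For large $s$,
$$R/(2w)=J/(128s)\ge N^{(m-1)/(m+2)}.$$
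The construction takes deterministic polynomial time. So for every $\eta>0$, the binary nearest codeword problem is NP-hard to approximate within $N^{1-\eta}$.

The $W_1$ distance between the uniform distributions on two cosets equals the minimum distance between those cosets. Hence $W_1$ between two given one-hidden-layer generators with sign seeds is NP-hard to approximate within $N^{1/2-\eta}$.

### 3.4 From Cosets to Distant Distributions

*Proof of Theorem 3.1.* Let
$$B=\{x:\mathrm{pow}(\hat x)\in\sigma(\Pi_0)\}.$$
It contains $A_0$ by Lemma 3.6. Fix an $\mathbb F_2$-linear map $\iota:\mathbb F^K\to\Pi_0$ such that $\sigma\circ\iota$ is the identity on $\sigma(\Pi_0)$. Define
$$E'(x)=(\iota(\mathrm{pow}(\hat x)),\,0)\in\mathbb F_2^N.$$

Let $x\in A_b\cap B$, and let $\pi$ be the light proof from Lemma 3.6. If $b=0$, then $E'(x)+(\pi,0)\in\mathcal C_0$, since both components have $\sigma=0$. If $b=1$, then $E'(x)+(0,\pi)\in\mathcal C_1$, since both components have $\sigma=\mathrm{pow}(\hat x)$. In either case,
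$$E'(x)+e_x\in\mathcal C_b\quad\text{for some }e_x\text{ with }|e_x|\le w.\tag{2}$$

Set $d=100N=s^{O(m^2)}$. If $\mathcal C_1$ is empty, then (2) shows that $A_1\cap B=\emptyset$. In that case, take antipodal point masses for $\mathcal D_0,\mathcal D_1$, and let $E$ be constantly the identity element.

Otherwise, every vector in $\mathcal C_1$ has weight greater than $R$, by Lemma 3.7. We stretch this distance with a random linear map, as in [KOR00]. Let $M\in\mathbb F_2^{d\times N}$ have independent entries, each equal to $1$ with probability $1/(2R)$.

- If $|u|>R$, each bit of $Mu$ is $1$ with probability $\frac12(1-(1-1/R)^{|u|})>0.316$. By Hoeffding's inequality, $|Mu|<d/4$ with probability at most $e^{-0.87N}$.
- By a Chernoff bound, a given column has weight above $d/R$ with probability at most $e^{-d/(6R)}\le e^{-s/6}$.

For large $s$, we have $2^Ne^{-0.87N}+Ne^{-s/6}<1$. Fix an $M$ that avoids all these events, let $\mathcal D_b$ be uniform on $M\mathcal C_b$, and put $E=ME'$.

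Points of the two supports differ by $Mu$ for some $u\in\mathcal C_1$. Their distance is thus at least $2\sqrt{d/4}=\sqrt d$, which proves item 1.

For item 2, let $u$ be uniform in $\mathcal C_0$. Then $M(E'(x)+u)$ has law $E(x)\oplus\mathcal D_0$. By (2), $M(E'(x)+e_x+u)$ has law $\mathcal D_b$. Their Hamming distance is
$$|Me_x|\le\frac{wd}R=O\big(s^2q\,(q/\Delta)^m\big)=O_m(s^{m+3}\Delta)=O_m(\Delta^2),$$
where we used $q<8\Delta ms$. Since $d\ge\Delta^{m+1}$, their Euclidean distance is $O_m(d^{1/(m+1)})$. This is at most $d^\epsilon/4$ for large $s$.

For item 3, recall that $\mathrm{pow}(\hat x)=\sigma_Y(c(\hat x))$. By Lemma 3.3, each bit of $c(\hat x)$ is an AND of possibly negated parities of $x$. The vector $E(x)$ is linear in these bits, and membership in $B$ is a system of linear equations in them. ∎

## 4 Smaller Advantage Would Imply One-Way Functions

We now examine how far the conclusion and the assumption of Theorem 3.2 could be improved.

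### 4.1 Constant Advantage

The next theorem is a Lipschitz version of Goldreich's characterization of computational indistinguishability [Gol90].

**Theorem 4.1.** *The following are equivalent.*

1. *One-way functions exist.*
2. *For some separated family, every $f\in\mathcal F_1$ has advantage $d^{-\omega(1)}$.*
3. *For some separated family, every $f\in\mathcal F_1$ has advantage at most $1/4$ for all large $d$.*

*Proof.* (1)⇒(2). By [HILL99], there is a pseudorandom generator $g:\mathbb F_2^k\to\mathbb F_2^{3k}$. As in [Nao91], choose $r$ that is not of the form $g(z)+g(z')$. Encode $g(z)+br$, for uniform $z$, with a linear code of length $d=O(k)$ and relative distance at least $1/4$. Call the resulting law $\mathcal D_b$.

These laws form a separated family, and both are indistinguishable from the encoding of a uniform string. If $f$ has advantage $\delta$, then some threshold of $f$ distinguishes them with advantage at least $\delta/(2\sqrt d)$. So $\delta$ is negligible.

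(2)⇒(3) is immediate.

(3)⇒(1). Let $G_b$ sample $\mathcal D_b$, and consider $F(b,z)=G_b(z)$. Suppose polynomial-size circuits invert $F$ with probability at least $0.9$ for infinitely many $d$. Since the supports are disjoint, every preimage reveals $b$. We obtain a $\{0,1\}$-valued circuit $h$ with advantage at least $0.8$.

By Appendix A.3, some polynomial-size 1-Lipschitz network equals $h/2$ on the cube. Its advantage is at least $0.4$, a contradiction. So $F$ is weakly one-way, and Yao's amplification [Yao82] gives a one-way function. ∎

Replacing $d^\epsilon$ by $1/4$ in Theorem 3.2 would therefore base one-way functions on Assumption 2.2.

### 4.2 Robust Classifiers

The *$r$-robust accuracy* of $h:\{\pm1\}^d\to\{0,1\}$ is the probability, over uniform $b$ and $y\sim\mathcal D_b$, that $h$ equals $b$ at every cube point within distance $r$ of $y$.

**Theorem 4.2.** *Fix $0<\epsilon<1/2$. The following are equivalent.*

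1. *Assumption 2.2 holds.*
2. *For some separated family, all polynomial-size circuits have $d^\epsilon$-robust accuracy at most $1/2+d^{-\omega(1)}$.*
3. *For some separated family, no polynomial-size circuit family has $(\sqrt d/3)$-robust accuracy $1$.*

*Proof.* (1)⇒(2). Apply Theorem 3.1 to the hard pairs. Suppose $h$ has robust accuracy $a_b$ conditional on $b$, where $a_0+a_1\ge1+\delta$ and $\delta\ge1/\mathrm{poly}(d)$.

By the coupling, $\Pr[h(E(x)\oplus\mathcal D_0)=1]$ is at least $a_1$ for $x\in A_1\cap B$, and at most $1-a_0$ for $x\in A_0$. These bounds differ by at least $\delta$. Fixing $O((n+1)/\delta^2)$ samples, as in the proof of Theorem 3.2, gives a polynomial-size separator. This can happen only finitely often.

(2)⇒(3) holds because $d^\epsilon\le\sqrt d/3$ for large $d$.

(3)⇒(1). Let $A_b$ consist of the cube points within distance $\sqrt d/3$ of the support of $\mathcal D_b$. These sets are disjoint, and a seed for the sampler witnesses membership. By the Cook–Levin reduction, they form a pair of size $\mathrm{poly}(d)$. Any separator has robust accuracy $1$, so the separator sizes are not polynomially bounded. ∎

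## 5 Conclusions

The two cosets we construct are easy to tell apart: a single parity check does it. The difficulty lies in interpolating between them with a function that changes slowly everywhere. Worst-case hardness makes this impossible for small networks, and the resulting gap in the GAN objective is $d^{1/2-\epsilon}$.

Two questions remain. First, we have shown that Assumption 2.2 is necessary for robust classifiers to fail, but not for exactly Lipschitz discriminators to fail. Would $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ suffice for the latter? Second, our target depends on the hard problem. We do not know whether a worst-case assumption suffices when the target is Gaussian or uniform on the whole cube.

## References

- [ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- [ACB17] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein GAN. arXiv:1701.07875.
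- [AGLMZ17] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. arXiv:1703.00573.
- [BGKM22] V. Bhargava, S. Ghosh, M. Kumar, C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. *STOC*, 2022.
- [BLPR19] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.
- [BMR19] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.
- [CLLM22] S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206.
- [DNV19] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.
- [GK16] V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica*, 2016.
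- [Gol90] O. Goldreich. A note on computational indistinguishability. *Inform. Process. Lett.*, 1990.
- [GS88] J. Grollmann, A. Selman. Complexity measures for public-key cryptosystems. *SIAM J. Comput.*, 1988.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- [Imp11] R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. *CCC*, 2011.
- [KOR00] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.
- [KPV12] S. Khot, P. Popat, N. Vishnoi. $2^{\log^{1-\epsilon}n}$ hardness for the closest vector problem with preprocessing. *STOC*, 2012.
- [KU11] K. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 2011.
- [Mun84] D. Mundici. Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. *Ann. Pure Appl. Logic*, 1984.
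- [Nao91] M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.
- [Ope26] OpenAI. *Ten advances in mathematics and theoretical computer science*, chapter on the closest vector problem, 2026.
- [Yao82] A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## A Deferred Proofs

### A.1 Subspaces as Images

*Proof of Lemma 2.4.* By adding a constant to $L$, we may assume the subspace $V$ is linear. Write $Q=|\mathbb F|$. We use the standard fact that the subspace polynomial $p_V(Y)=\prod_{v\in V}(Y-v)$ has the form $\sum_ia_iY^{2^i}$.

The image $W=p_V(\mathbb F)$ is a subspace with $8$ elements. The polynomial $p_W\circ p_V$ is monic of degree $Q$ and vanishes on $\mathbb F$, so it equals $Y^Q+Y$. Therefore
$$p_V\circ p_W\circ p_V=p_V(Y^Q+Y)=p_V^Q+p_V.$$
Since $p_V$ is surjective on $\overline{\mathbb F}$, it follows that $p_V\circ p_W=Y^Q+Y$. Thus $p_W(\mathbb F)\subseteq V$. Both sets have $Q/8$ elements, so $L=p_W$ works. ∎

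### A.2 Recovering a Set from Power Sums

*Proof of Lemma 2.5.* The first $\rho+1$ columns of the matrix are dependent. Hence there is a monic polynomial $g=\sum_ig_iY^i\in\mathbb F[Y]$ of degree $k\le\rho$ with
$$\sum_ig_i\nu_{j+i}=0\qquad(0\le j<J).$$
If $k=0$, take $S=\emptyset$. Otherwise, extend $\nu_0,\dots,\nu_{k-1}$ by this recurrence to an infinite sequence $(u_j)$ in $\mathbb F$. Then $u_j=\nu_j$ for $j<J$. Moreover $u_j=a^\top\Gamma^jb$ for some vectors $a,b$, where $\Gamma$ is the companion matrix of $g$.

Both $(u_j^2)_j$ and $(u_{2j})_j$ satisfy the recurrence with coefficients $g_i^2$. For the first, square the original recurrence. For the second, use $\sum_ig_i^2\Gamma^{2i}=g(\Gamma)^2=0$. The two sequences agree for $j<k$, because $2k\le J$. So $u_{2j}=u_j^2$ for all $j$.

Let $h\ge k$ be a power of two. The $h$-th power of each Jordan block of $\Gamma$ is a scalar matrix. Hence, for some $\lambda_\gamma\in\overline{\mathbb F}$,
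$$u_j^h=u_{hj}=\sum_\gamma\lambda_\gamma^h\,\gamma^{hj}\qquad(j\ge0),$$
where $\gamma$ ranges over the distinct eigenvalues of $\Gamma$. Taking $h$-th roots gives $u_j=\sum_\gamma\lambda_\gamma\gamma^j$.

The identity $u_{2j}=u_j^2$ now reads $\sum_\gamma(\lambda_\gamma+\lambda_\gamma^2)(\gamma^2)^j=0$ for all $j$. The elements $\gamma^2$ are distinct, so invertibility of the Vandermonde matrix gives $\lambda_\gamma\in\{0,1\}$.

Let $S=\{\gamma:\lambda_\gamma=1\}$. All its power sums lie in $\mathbb F$, so its Frobenius image has the same power sums. By Fact 2.3, that image equals $S$, so $S$ is stable. ∎

### A.3 ReLU Implementations

**Generators.** The uniform distribution on a $k$-dimensional affine subspace is the image of a uniform $z\in\{\pm1\}^k$ under a map with coordinates $\pm\prod_{j\in I}z_j$. Each coordinate is a function of $\sum_{j\in I}z_j$. Its piecewise linear interpolation, taken constant beyond the endpoints, has values in $[-1,1]$. It uses at most $k+1$ ReLUs with integer parameters of magnitude $O(k)$.

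For a Gaussian seed $g$, first replace each $g_j$ by $d^2g_j$ clipped to $[-1,1]$. Since $k\le d$, the result equals the sign vector of $g$ except with probability at most $1/d$. Each output distribution therefore moves by at most $2/\sqrt d$ in $W_1$.

**Lipschitz extensions of circuits.** Let $h:\{\pm1\}^d\to\{0,1\}$ be a circuit, and let $\phi$ be the ReLU. On input $y\in\mathbb R^d$, clip each $y_i+\frac12$ to $[0,1]$. Simulate the circuit on these values, using $1-a$ for NOT and $\phi(a+b-1)$ for AND. The output $t(y)$ equals $h(\operatorname{sgn}y)$ whenever all $|y_i|\ge1/2$. Define
$$\kappa(y)=\min\Big(\tfrac12,\ \phi\big(\min_i|y_i|-\tfrac12\big)\Big),\qquad f(y)=\min\big(\kappa(y),\phi(t(y))\big).$$
This is a polynomial-size ReLU network, and $f(y)=\kappa(y)\,h(\operatorname{sgn}y)$ everywhere. On each closed orthant, $f$ equals either $0$ or $\kappa$, both of which are 1-Lipschitz. Splitting any segment at the coordinate hyperplanes shows that $f$ is 1-Lipschitz on $\mathbb R^d$. On the cube, $f=h/2$.
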